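\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\P{\mathcal{P}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\Z{\mathbb{Z}}

\title{Isotropic time-frequency scattering transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The energy of a time-frequency scattering network decays exponentially with depth because its filters have Fourier supports of bounded diameter. No countable frame of that kind gives a network that commutes with all rotations. We show that curvature can take the place of bounded diameter. In every dimension $d\geq 2$, we study smooth radial frames whose Fourier supports are shells of width about $|\xi|^{1-\gamma}$. Their networks commute with all rotations and reflections. If $\gamma>2$, we prove that the energy decays exponentially, uniformly over $L^2(\R^d)$. If $0<\gamma<2$, it can decay arbitrarily slowly. The case $\gamma=2$ is left open. The main ingredient is a non-concentration inequality, uniform in $\lambda\geq1$, for functions with spectrum within $\lambda^{-1-\alpha}$ of the sphere of radius $\lambda$, where $\alpha>0$ is fixed.
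\end{abstract}

{\bf 2020 Math subject classification:} 42C15, 42B10, 68T07

\section{Introduction}

Many signals have no preferred orientation. The label of a texture, a molecule or a volumetric scan does not change when the object is rotated, and a feature extractor for such data should respect this symmetry. It should also be possible to stop the extractor after a few layers without discarding much of the input.

Mallat's scattering transform \cite{mallat} is a model in which both requirements can be studied. It alternates convolutions with the complex modulus and outputs local averages. With wavelet filters, the energy left after $K$ layers can tend to zero arbitrarily slowly \cite{fuhr}. Czaja and Li \cite{cl1} proved that it decays exponentially, at a rate independent of the input, if the filters form a \emph{uniform covering frame}. In \cite{cl2} they built a transform of this type that is invariant under a finite rotation group.

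This paper asks whether one can have the full rotation group together with uniform exponential decay. We keep the standard architecture, with countably many scalar filters, which is recalled in Section \ref{sec back}. The known mechanism for such decay is then unavailable. We show in Section \ref{sec frames} that equivariance forces each Fourier support to be a union of spheres, so that uniform covering fails. This leads to the \emph{isotropic frames} $\I_\gamma$, whose elements are radial and have Fourier supports in shells of width about $|\xi|^{1-\gamma}$.

In Section \ref{sec shell}, we prove that a function whose spectrum lies in a thin enough shell cannot concentrate inside unit cubes. For $d\geq2$, $1<q<d/(d-1)$, $\alpha>0$ and $\lambda\geq 1$, Theorem \ref{thm shell} states that
\[
\sum_Q\|h\|_{L^{2q}(Q)}^2\leq C\|h\|_{L^2}^2
\quad\text{if $\hat h$ is supported in}\quad
\big\{\big||\xi|-\lambda\big|\leq\lambda^{-1-\alpha}\big\}.
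\]
The sum is over the unit lattice cubes, and $C$ does not depend on $\lambda$. Even a logarithmic loss would make this inequality useless for our purpose.

The main result, Theorem \ref{thm main} in Section \ref{sec main}, answers the question affirmatively. For all $d\geq2$ and $\gamma>2$, the network of $\I_\gamma$ commutes with $O(d)$, and its energy decays exponentially, uniformly over $L^2(\R^d)$. To our knowledge, these are the first countable frames known to have both properties. The resulting \emph{isotropic Fourier scattering transform} is exactly $O(d)$-invariant.

The last two sections put this result in context. In Section \ref{sec slow}, we prove that the decay can be arbitrarily slow if $0<\gamma<2$. The critical exponent is therefore $2$ in every dimension $d\geq 2$, although we do not decide the case $\gamma=2$ itself. In Section \ref{sec rel}, we compare our results and methods with earlier work.

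\section{Background}
\label{sec back}

Throughout, $d\geq2$ and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$. The \emph{spectrum} of $f$ is the support of $\hat f$. We write $\|\cdot\|_q$ for the norm of $L^q(\R^d)$, $\avg_\Omega$ for the average over $\Omega$, $T_yf=f(\cdot-y)$, and $f_r(x)=f(rx)$ for $r\in O(d)$. The letter $Q$ ranges over the cubes $n+[0,1)^d$ with $n\in\Z^d$. The notation $X\lesssim Y$ means $X\leq CY$, where $C$ depends only on the dimension, the fixed exponents and the frame.

\begin{definition}
Let $\P$ be countable. A \emph{Parseval frame} is a sequence $\F=\{f_0\}\cup\{f_p\colon p\in\P\}$ in $L^1\cap L^2$ such that $\hat{f_0}$ has compact support, $|\hat{f_0}(0)|=1$, and
\[
|\hat{f_0}(\xi)|^2+\sum_{p\in\P}|\hat{f_p}(\xi)|^2=1\quad\text{for all }\xi\in\R^d.
\]
It has the \emph{uniform covering property} if the spectrum of $f_p$ can be covered by a number of unit cubes that is bounded in $p$.
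\end{definition}

Let $U[p]f=|f*f_p|$ for $p\in\P$. For a path $p=(p_1,\dots,p_K)$, let $U[p]=U[p_K]\cdots U[p_1]$. The empty path, which is the only element of $\P^0$, gives the identity. The scattering transform and the energy at depth $K$ are
\[
\S_\F(f)=\{U[p]f*f_0\colon p\in\P^K,\ K\geq0\},
\qquad
W_K(f)=\sum_{p\in\P^K}\|U[p]f\|_2^2.
\]
Plancherel's theorem and the inequality $||a|-|b||\leq|a-b|$ give the standard facts \cite{mallat,cl1}
\begin{gather}
\label{eq energy}
\sum_{p\in\P^K}\|U[p]f*f_0\|_2^2=W_K(f)-W_{K+1}(f),\\
\label{eq lip}
|W_K(f)^{1/2}-W_K(g)^{1/2}|\leq\|f-g\|_2,
\qquad
\|\S_\F(f)-\S_\F(g)\|_{L^2\ell^2}\leq\|f-g\|_2.
\end{gather}

Fix a Schwartz function $\chi$ with spectrum in $B(0,1/100)$ and $|\chi|\geq1$ on the unit ball. For small $c,\delta>0$, the function $\phi(x)=c|\chi(\delta x)|^2$ satisfies $|\hat\phi|\leq|\hat{f_0}|$ and is positive on $[-1,1]^d$. Hence
\begin{equation}
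\label{eq pos}
\|u*f_0\|_2^2\geq\|u*\phi\|_2^2\gtrsim\sum_Q\|u\|_{L^1(Q)}^2
\quad\text{for all non-negative } u\in L^2.
\end{equation}
This comparison with a non-negative kernel comes from \cite[Proposition 3.3]{cl1}.

\section{Isotropic frames}
\label{sec frames}

In \cite{cl2}, invariance is obtained from a finite group that permutes the filters. We first record what happens if all rotations do so.

\begin{proposition}
\label{prop radial}
Let $\F$ be a Parseval frame. Suppose that for all $r\in SO(d)$ and $p\in\P$, there is $p'\in\P$ such that $U[p](f_r)=(U[p']f)_r$ for all $f\in L^2$. Then each $|\hat{f_p}|$ is radial, and $\F$ does not have the uniform covering property.
\end{proposition}

\begin{proof}
Both sides are continuous functions. Evaluating at the origin gives two linear functionals of $f$ with the same modulus, so $f_p(r^{-1}\cdot)$ is a unimodular multiple of $f_{p'}$. Thus the continuous map $r\mapsto|\hat{f_p}(r^{-1}\cdot)|$ from $SO(d)$ to $L^2$ takes countably many values. Since $SO(d)$ is connected, the map is constant. By the frame condition, the spectra then contain spheres of arbitrarily large radius.
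\end{proof}

Let $\eta\in C^\infty(\R)$ be non-negative, supported in $[-1,1]$, and such that $\sum_{m\in\Z}\eta(x-m)^2=1$.

\begin{definition}
Let $\gamma>0$ and $\Phi(s)=(1+s^2)^{\gamma/2}-1$. The \emph{isotropic frame} $\I_\gamma=\{f_m\colon m\geq0\}$, with index set $\P=\{1,2,\dots\}$, is defined by
\[
\hat{f_m}(\xi)=\eta\big(\Phi(|\xi|)-m\big).
\]
\end{definition}

This is a Parseval frame of radial Schwartz functions. Let $\lambda_m=\Phi^{-1}(m)$, which is comparable to $m^{1/\gamma}$. For $m\geq1$,
\begin{equation}
\label{eq width}
\big||\xi|-\lambda_m\big|\lesssim\lambda_m^{1-\gamma}\quad\text{on the spectrum of }f_m.
\end{equation}

\begin{remark}
The shells for $\gamma=1$ have constant width, like the radial partition in \cite{cl2}. The frame $\I_\gamma$ uses about $M^\gamma$ filters to reach frequency $M$, while a frame with the uniform covering property needs at least a constant times $M^d$. For $2<\gamma<d$, the isotropic network is therefore the narrower one. We also recall that for $d\geq3$, finite subgroups cannot approximate $SO(d)$, by Jordan's theorem.
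\end{remark}

\section{Non-concentration on thin shells}
\label{sec shell}

By \eqref{eq energy} and \eqref{eq pos}, a signal in the network outputs a fixed share of its energy unless it is concentrated on a small part of each unit cube. This section rules that out.

\begin{theorem}
\label{thm shell}
Let $d\geq2$, $1<q<d/(d-1)$ and $\alpha>0$. There is $C=C(d,q,\alpha)$ such that
\[
\sum_Q\|h\|_{L^{2q}(Q)}^2\leq C\|h\|_2^2
\]
for all $\lambda\geq1$ and all $h\in L^2(\R^d)$ with spectrum in $\{||\xi|-\lambda|\leq\lambda^{-1-\alpha}\}$.
\end{theorem}

We first prove a multilinear estimate. We use it to show that the constant in $\ell^2$ decoupling is small on sets of small local density. This makes the best constant in Theorem \ref{thm shell} satisfy a self-improving inequality.

Fix $q_1$ with $q<q_1<d/(d-1)$, and let $a=q_1/d$, so that $a(d-1)<1$. For an ellipsoid $\E=MB(0,1)$, the \emph{windows adapted to $\E$} are $\chi_z(x)=\chi(M^{-1}(x-z))$. Every $\zeta$ in their spectrum satisfies $|\zeta\cdot x|\leq1/100$ for all $x\in\E$.

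\subsection{A multilinear estimate}

We begin with a perturbed Loomis--Whitney inequality. Its proof is a variant of the heat flow method of \cite{bct}.

\begin{proposition}
\label{prop heat}
There is $\kappa=\kappa(d,a)\in(0,1)$ with the following property. Let $P_1,\dots,P_d\in L^1(\R^d)$ be non-negative, and let $V_1,\dots,V_d$ be vector fields with
\[
|V_j-P_je_j|\leq\kappa P_j\quad\text{and}\quad|\dv V_j|\leq C_0P_j.
\]
Then $\int\prod_jP_j^a\leq C\prod_j\|P_j\|_1^a$, where $C=C(d,a,C_0)$.
\end{proposition}

\begin{proof}
We may assume that no $P_j$ is zero. For $t>0$, let $u_j=e^{t\Delta}P_j>0$ and $s_j=\nabla\log u_j$, and define $\beta_j$ by $e^{t\Delta}V_j=u_j(e_j+\beta_j)$. The heat flow preserves the hypotheses, so
\[
|\beta_j|\leq\kappa\quad\text{and}\quad|s_j\cdot e_j+s_j\cdot\beta_j+\dv\beta_j|\leq C_0.
\]
Let $X^2=\sum_j|s_j|^2$ and $Y^2=\sum_j|\nabla\beta_j|^2$. The $i$-th coordinate of $\sum_js_j$ consists of $s_i\cdot e_i$ and $d-1$ other terms. Therefore
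\[
\Big|\sum_js_j\Big|\leq(\sqrt{d-1}+\kappa)X+\sqrt d\,(Y+C_0).
\]
Let $F=a\sum_j\log u_j-\kappa^{-1}\sum_j|\beta_j|^2$. We have $(\partial_t-\Delta)\log u_j=|s_j|^2$ and $(\partial_t-\Delta)\beta_j=2(s_j\cdot\nabla)\beta_j$. Hence
\begin{align*}
e^{-F}(\partial_t-\Delta)e^F&=(\partial_t-\Delta)F-|\nabla F|^2\\
&\geq aX^2+\frac2\kappa Y^2-4XY-\Big(a(\sqrt{d-1}+\kappa)X+3\sqrt d\,Y+\sqrt d\,C_0\Big)^2.
\end{align*}
Since $a^2(d-1)<a$, the quadratic part in $(X,Y)$ is positive definite when $\kappa$ is small in terms of $d$ and $a$. The right side is then at least $-C$.

The maximum principle gives $\int e^{F(t)}\leq e^C\int e^{F(1)}$ for $0<t<1$. Also, $e^F$ is comparable to $\prod_ju_j^a$. By Fatou's lemma and the inequalities of H\"older and Young,
\[
\int\prod_jP_j^a\leq C\prod_j\|u_j(1)\|_{q_1}^a\leq C\prod_j\|P_j\|_1^a.\qedhere
\]
\end{proof}

Let $\Gamma=12\sqrt d/\kappa$. Fix $R\geq\Gamma$ and a $1/R$-separated subset $\Theta$ of the unit sphere. Implicit constants never depend on $R$ or $\Theta$.

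\begin{definition}
A \emph{family} is a collection $(h_\theta)_{\theta\in U}$ of non-zero $L^2$ functions, with index set $U\subseteq\Theta$, such that $h_\theta$ has spectrum in
\[
\big\{\xi\colon|\xi-\theta|\leq4R^{-1},\ \big||\xi|^2-1\big|\leq4R^{-2}\big\}.
\]
For $\tau\subseteq U$, let $h_\tau=\sum_{\theta\in\tau}h_\theta$, and define the \emph{mass} $m(\tau)=\sum_{\theta\in\tau}\|h_\theta\|_{2q}^2$. We use the letter $h$ for both the family and its sum, and write $m(h)=m(U)$.

Families $h^1,\dots,h^k$ are \emph{transversal at scale} $\sigma\geq1/R$ if their index sets lie within distance $\sigma$ of unit vectors $\xi_1,\dots,\xi_k$, respectively, and
\[
\Big|\sum_jc_j\xi_j\Big|\geq\Gamma\sigma|c|\quad\text{for all }c\in\R^k.
\]
\end{definition}

Fix such $\xi_1,\dots,\xi_k$ and $\sigma$. If $|\xi_j'-\xi_j|\leq\sigma$ for all $j$, then
\begin{equation}
\label{eq pert}
\Big|\sum_jc_j\xi_j'\Big|\geq\tfrac12\Gamma\sigma|c|.
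\end{equation}
A \emph{slab of width $s$} is a set $\{\theta\colon\dist(\theta,V)\leq s\}$, where $V$ is the span of such vectors $\xi_1',\dots,\xi_k'$.

Let $n_{k+1},\dots,n_d$ be an orthonormal basis of $\{\xi_1,\dots,\xi_k\}^\perp$. Define a matrix $T$ by $Te_j=\xi_j$ for $j\leq k$ and $Te_j=\Gamma\sigma n_j$ for $j>k$. Then $\|T^{-1}\|\leq(\Gamma\sigma)^{-1}$. For $1/R\leq t\leq\sigma$, let
\[
\E=(\sigma t)^{-1}TB(0,1)\supseteq B(0,\Gamma/t).
\]
With windows adapted to $\E$, the \emph{local energy} of $g$ is $e[g](z)=|\E|^{-1}\|\chi_zg\|_2^2$. It is a constant multiple of an average of translates of $|g|^2$, so $\|e[g]\|_q\lesssim\|g\|_{2q}^2$.

\begin{proposition}
\label{prop multi}
Let $g_1,\dots,g_k$ be families whose index sets lie within $\sigma$ of $\xi_1,\dots,\xi_k$. Let $g_0$ be a family whose index set lies in a slab of width $10\Gamma t$. For every $z$,
\[
\Big(\avg_{z+\E}\min_{0\leq j\leq k}|g_j|^{2q_1}\Big)^{1/q_1}
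\lesssim\Big(e[g_0](z)^{d-k}\prod_{j=1}^ke[g_j](z)\Big)^{1/d}.
\]
\end{proposition}

\begin{proof}
We apply Proposition \ref{prop heat} in the variable $y$ given by $x=z+(\sigma t)^{-1}Ty$. Note that $\dv_y(T^{-1}J)=(\sigma t)^{-1}\dv_xJ$ for every vector field $J$. Let $D=\nabla_x/(2\pi i)$.

First let $1\leq j\leq k$. On the spectrum of $\chi_zg_j$, we have $|\xi-\xi_j|\leq6\sigma$ and $||\xi|^2-1|\leq5\sigma t$. Indeed, $R^{-2}\leq\sigma t$, and each frequency $\zeta$ of $\chi_z$ satisfies $|\zeta|\leq t/100$ and $|\zeta\cdot\xi_j|\leq\sigma t/100$. Consider the $d+1$ Fourier multipliers
\[
(X_1,\dots,X_d)=\frac{D-\xi_j}{12\sigma},\qquad X_{d+1}=\frac{|D|^2-1}{10\sigma t}.
\]
The squares of their symbols have sum at most $1/2$ on this spectrum. For each finite word $w=(i_1,\dots,i_n)$, including the empty one, let $u_w=X_{i_1}\cdots X_{i_n}(\chi_zg_j)$. Put
\[
P_j=\sum_w|u_w|^2,\qquad J=\sum_w\operatorname{Re}(\overline{u_w}Du_w).
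\]
The series converge in $L^1$, and $\int P_j\,dx\leq2\|\chi_zg_j\|_2^2$. We have $\sum_{i,w}|X_iu_w|^2\leq P_j$ pointwise, and
\[
\dv\operatorname{Re}(\bar uDu)=-2\pi\operatorname{Im}\big(\bar u(|D|^2-1)u\big).
\]
By Cauchy--Schwarz, $|J-P_j\xi_j|\leq12\sigma P_j$ and $|\dv_xJ|\lesssim\sigma tP_j$. Hence $V_j=T^{-1}J$ satisfies the hypotheses of Proposition \ref{prop heat} with $C_0\lesssim1$.

Now let $j>k$. Let $V$ be the subspace that defines the slab, and let $n_j'$ be the projection of $n_j$ onto $V^\perp$. By \eqref{eq pert}, $|n_j-n_j'|\leq2\sqrt d/\Gamma\leq\kappa$. On the spectrum of $\chi_zg_0$, we have $|n_j'\cdot\xi|\leq15\Gamma t$. Put
\[
P_j=\sum_{n\geq0}\Big|\Big(\frac{n_j'\cdot D}{30\Gamma t}\Big)^n(\chi_zg_0)\Big|^2,\qquad V_j=\Gamma\sigma P_jT^{-1}n_j'.
\]
Then $\int P_j\,dx\leq2\|\chi_zg_0\|_2^2$ and $|n_j'\cdot\nabla_xP_j|\lesssim tP_j$, so the hypotheses hold again.

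On $z+\E$, we have $P_j\geq|g_j|^2$ for $j\leq k$ and $P_j\geq|g_0|^2$ for $j>k$. Since $ad=q_1$, the result follows.
\end{proof}

\subsection{Decoupling on sparse sets}

A measurable set $E$ is \emph{$\nu$-sparse} if $|E\cap B(z,R)|\leq\nu|B(z,R)|$ for every $z$.

\begin{proposition}
\label{prop dec}
\indent
\begin{enumerate}[(a)]
\item Every family satisfies $\|h\|_{2q}^2\lesssim m(h)$.
\item For each $\epsilon>0$, there is $\nu=\nu(d,q,\epsilon)>0$ such that $\|h\|_{L^{2q}(E)}^2\leq\epsilon\,m(h)$ for every family and every $\nu$-sparse set $E$.
\end{enumerate}
\end{proposition}

Part (a) is $\ell^2$ decoupling without loss, which we do not claim as new; see \cite{lossless,parabola}. The gain in part (b) is what drives our argument, and one induction gives both.

\begin{proof}
Let $A$ be the best constant in (a) for the given $R$ and $\Theta$. It is at most $|\Theta|$. Let $B_k(\nu)$ be the supremum of
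\[
\Big\|\min_{1\leq j\leq k}|h^j|^2\Big\|_{L^q(E)}
\]
over $\nu$-sparse sets $E$ and families $h^1,\dots,h^k$ of mass at most one that are transversal at some scale. Then $B_k(\nu)\leq A$. There are no transversal $(d+1)$-tuples, and we put $B_{d+1}=0$. Covering the sphere by caps of radius $1/\Gamma$ gives
\begin{equation}
\label{eq B1}
\|h\|_{L^{2q}(E)}^2\lesssim B_1(\nu)\,m(h).
\end{equation}
Below, $c\in(0,1)$ depends only on $d,q,q_1$ and may decrease from line to line. We will prove that for all $\epsilon>0$, $0<\nu\leq1$ and $1\leq k\leq d$,
\begin{equation}
\label{eq step}
B_k(\nu)\leq\epsilon A+C_\epsilon\big(B_{k+1}(\nu)^cA^{1-c}+\nu^c\big).
\end{equation}

This implies the proposition. By downward induction on $k$ and Young's inequality, $B_k(1)\leq\epsilon A+C_\epsilon$ for every $\epsilon>0$, with new constants $C_\epsilon$. Since $A\lesssim B_1(1)$ by \eqref{eq B1}, we get $A\lesssim1$. A second downward induction shows that $B_k(\nu)\to0$ as $\nu\to0$, uniformly in $R$ and $\Theta$. Then \eqref{eq B1} gives (b).

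To prove \eqref{eq step}, fix $E$, the families $h=h^1,h^2,\dots,h^k$, their scale $\sigma$, and parameters $\delta,\delta'\in(0,1)$. Write $\wedge$ for the minimum. Let $w=|h^2|\wedge\dots\wedge|h^k|$, with $w=\infty$ if $k=1$.

\begin{enumerate}
\itemsep+.5em
\item \emph{Decomposition of $h$.}
We use the widths $s=2^l\cdot10\Gamma/R$, where $l=0,1,\dots$. Let $s_0$ be the smallest one that is at least $\sigma$. For every width $s\leq s_0$, the number $t=s/(10\Gamma)$ lies in $[1/R,\sigma]$. The index set $U_0$ of $h$ lies in one slab of width $s_0$.

A \emph{splitting} of $U\subseteq U_0$ at width $s$ is a partition of $U$ into heavy sets and a remainder. Each heavy set has mass greater than $\delta$ and lies in a slab of width $s$. The remainder has mass at most $\delta$ in every slab of width $s$. There are at most $1/\delta$ heavy sets. Any disjoint collection of heavy sets can be extended greedily to a splitting.

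Suppose that $U_i$ and $s_i>10\Gamma/R$ are given. If $U_i$ has a splitting at a width less than $s_i$ whose remainder has mass at most $\delta'$, choose one at the smallest such width. Otherwise choose any splitting at width $s_i/2$. Let $s_{i+1}$ be its width, $U_{i+1}$ the union of its heavy sets, and $U_i'$ its remainder. Stop when $s_n=10\Gamma/R$.

If $i+2\leq n$, then $m(U_i')+m(U_{i+1}')>\delta'$. Otherwise the heavy sets that form $U_{i+2}$ would extend to a splitting of $U_i$ at width $s_{i+2}<s_{i+1}$ with remainder of mass at most $\delta'$. Hence
\[
n\leq1+2/\delta'.
\]
It is important that this bound depends on neither $\delta$ nor $R$.

Let $H_i=h_{U_i}$. For $i<n$, let $\ell_i=h_{U_i'}$ if $m(U_i')\leq\delta'$, and $\ell_i=0$ otherwise. Let $G_i$ be the subfamily $h-H_{i+1}-\ell_i$. Its index set is a union of remainders of splittings at widths at least $s_i/2$. Thus
\begin{equation}
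\label{eq light}
G_i\text{ has mass at most }n\delta\text{ in every slab of width }s_i/2.
\end{equation}
At a given point, consider the last $i$ with $|H_i|\geq|h|/2$. If $i<n$, then $|G_i+\ell_i|\geq|h|/2$. Consequently
\begin{equation}
\label{eq point}
|h|\wedge w\leq2\max_{i<n}|\ell_i|+2\big(|H_n|\wedge w\big)+2\sum_{i<n}\big(|G_i|\wedge|H_i|\wedge w\big).
\end{equation}

\item \emph{The first two terms.}
The sets $U_i'$ are disjoint, so
\begin{equation}
\label{eq t1}
\big\|\max_i|\ell_i|^2\big\|_q\leq A\Big(\sum_im(\ell_i)^q\Big)^{1/q}\leq(\delta')^{1-1/q}A.
\end{equation}
For the second term, take $t=1/R$. The spectra of the functions $\chi_zg_\theta$ have bounded overlap. Hence $e[g]\lesssim\sum_\theta e[g_\theta]$ and $\|e[g]\|_q\lesssim m(g)$ for every family $g$. Since $\E\supseteq B(0,R)$, the density of $E$ in each translate of $\E$ is at most $2^d\nu$.

Apply Proposition \ref{prop multi} with $g_j=h^j$ for $j\geq2$, and with $g_0=g_1$ equal to each of the at most $1/\delta$ parts of $H_n$ that lie in single slabs. H\"older's inequality on $z+\E$ and integration in $z$ give
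\begin{equation}
\label{eq t2}
\big\|(|H_n|\wedge w)^2\big\|_{L^q(E)}\lesssim\delta^{-2}\nu^{1/q-1/q_1}.
\end{equation}

\item \emph{Broad tuples.}
Fix $i<n$, write $G=G_i$, and take $t=s_i/(10\Gamma)$. Write $H_i=\sum_lH_{i,l}$, with at most $1/\delta$ disjoint subfamilies, each in a slab of width $s_i$.

Partition the index set of each of $G,h^2,\dots,h^k$ into \emph{clusters} $\tau$. Each cluster lies within distance $t$ of a center $\xi_\tau\in\tau$, and the centers of one family are $t$-separated. Let $g_\tau$ be the corresponding subfamily and $e_\tau=e[g_\tau]$, so that $\|e_\tau\|_q\lesssim Am(\tau)$. By bounded overlap of spectra, $e[\sum g_\tau]\lesssim\sum e_\tau$ for any set of clusters from one family.

Let $e^1,e^2,\dots,e^k$ be the sums of $e_\tau$ over the clusters of $G,h^2,\dots,h^k$, respectively. Define
\[
\bar e=\sum_je^j+\sum_le[H_{i,l}],\qquad
Z=\Big(\sum_{\tau\text{ in }G}\frac{e_\tau^q}{m(\tau)^{q-1}}\Big)^{1/q}.
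\]
Then $\|\bar e\|_q+\|Z\|_q\lesssim A$.

Consider tuples $(\tau_0,\dots,\tau_k)$ in which $\tau_0,\tau_1$ are clusters of $G$ and $\tau_j$ is a cluster of $h^j$ for $j\geq2$. Let $\varrho$ be the distance from $\xi_{\tau_0}$ to the span of $\xi_{\tau_1},\dots,\xi_{\tau_k}$. The tuple is \emph{broad} if $\varrho\geq3\Gamma t$.

A broad tuple is transversal at scale $t$. To see this, let $X=|\sum_{j=0}^kv_j\xi_{\tau_j}|$ with $v\in\R^{k+1}$. Then $|v_0|\leq X/\varrho$. Since $\varrho\leq|\xi_{\tau_0}-\xi_{\tau_1}|\leq2\sigma$, inequality \eqref{eq pert} gives
\[
\tfrac12\Gamma\sigma|(v_0+v_1,v_2,\dots,v_k)|\leq X+2\sigma|v_0|\leq4\sigma X/\varrho.
\]
As $\Gamma\geq8$, it follows that $|v|\leq3X/\varrho\leq X/(\Gamma t)$.

Define
\[
Y=\Big(\sum_{\text{broad}}e_{\tau_0}\cdots e_{\tau_k}\Big)^{1/(k+1)}\leq\bar e.
\]
We claim that for every $\nu$-sparse set $E'$,
\begin{equation}
\label{eq Y}
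\|Y\|_{L^q(E')}\lesssim B_{k+1}(\nu)^cA^{1-c}.
\end{equation}
Local energies are multiples of averages of translates. Hence there are measures $\pi_j$ of total mass at most one on the pairs $(\tau_j,y_j)$ such that $Y\lesssim\|u\|_{L^{k+1}(\pi)}$ pointwise, where $\pi=\pi_0\times\dots\times\pi_k$ and
\[
u=1_{\text{broad}}\,(F_0\cdots F_k)^{1/(k+1)},\qquad F_j=|T_{y_j}g_{\tau_j}|^2/m(\tau_j).
\]
We have $\|F_j\|_q\leq A$. Bounding the smallest factor by the definition of $B_{k+1}$, we get $\|u\|_{L^q(E')}\lesssim B_{k+1}(\nu)^{1/(k+1)}A^{k/(k+1)}$ for each choice of the pairs. Since $q<k+1<(k+1)q$, there is $\vartheta\in(0,1)$, depending only on $k$ and $q$, such that
\[
\|u\|_{L^{k+1}(\pi)}
\leq\|u\|_{L^q(\pi)}^\vartheta\|u\|_{L^{(k+1)q}(\pi)}^{1-\vartheta}
\leq\|u\|_{L^q(\pi)}^\vartheta\prod_{j=0}^k\|F_j\|_{L^q(\pi_j)}^{(1-\vartheta)/(k+1)}.
\]
Taking $L^q(E')$ norms and using H\"older's inequality and Fubini's theorem proves \eqref{eq Y}.

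\item \emph{The third term.}
Fix $z$. Each choice of $(\tau_1,\dots,\tau_k)$ divides the clusters $\tau_0$ of $G$ into those that make a broad tuple and the others. Write $G=G^{\rm out}+G^{\rm in}$ and $e^1=e^{\rm out}+e^{\rm in}$ accordingly. Choose $(\tau_1,\dots,\tau_k)$ to minimize $e^{\rm out}(z)$. At $z$ we then have $e^{\rm out}e^1\cdots e^k\leq Y^{k+1}$. Since $e^{\rm out}\leq e^1$ and $Y\leq\bar e$,
\[
e^{\rm out}e^2\cdots e^k\leq Y^{(k+1)/2}\bar e^{(k-1)/2}\leq Y\bar e^{k-1}.
\]
The index set of $G^{\rm in}$ lies in a slab of width $(3\Gamma+1)t\leq s_i/2$. By \eqref{eq light} and H\"older's inequality, $e^{\rm in}\leq(n\delta)^{1-1/q}Z$.

Let $\mu=|G|\wedge|H_i|\wedge w$. Then
\[
\mu\leq\big(|G^{\rm in}|\wedge w\big)+\sum_l\big(|G^{\rm out}|\wedge|H_{i,l}|\wedge w\big).
\]
Apply Proposition \ref{prop multi} to the first term with $g_0=g_1=G^{\rm in}$. Apply it to the others with $g_0=H_{i,l}$ and $g_1=G^{\rm out}$. If $\rho(z)\leq 1$ denotes the density of $E$ in $z+\E$, we obtain
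\[
\Big(\avg_{z+\E}\mu^{2q}1_E\Big)^{1/q}
\lesssim\big((n\delta)^{1-1/q}Z\big)^{1/d}\bar e^{1-1/d}
+\delta^{-2}\rho^{1/q-1/q_1}Y^{1/d}\bar e^{1-1/d}.
\]
The right side no longer involves the choice made at $z$. Its last term is at most $\delta^{-2}(\rho^{1/q}Y)^b\bar e^{1-b}$, where $b=\min(1/d,1-q/q_1)$. Moreover, $\int\rho Y^q$ is an average of integrals of $Y^q$ over translates of $E$, to which \eqref{eq Y} applies. Taking $L^q$ norms in $z$ gives
\begin{equation}
\label{eq t3}
\|\mu^2\|_{L^q(E)}\lesssim(n\delta)^{(1-1/q)/d}A+\delta^{-2}B_{k+1}(\nu)^cA^{1-c}.
\end{equation}
\end{enumerate}

Insert \eqref{eq t1}, \eqref{eq t2} and \eqref{eq t3} into \eqref{eq point}. The sum over $i$ costs a factor $n^2\leq(1+2/\delta')^2$. Choosing first $\delta'$ and then $\delta$ small in terms of $\epsilon$ proves \eqref{eq step}.
\end{proof}

\subsection{The shell inequality}

For a symmetric convex body $\Pi$, let
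\[
[F]_\Pi=\int_{\R^d}\Big(\avg_{z+\Pi}|F|^q\Big)^{1/q}dz,
\]
and write $[F]_r$ when $\Pi=B(0,r)$. This is a translation invariant norm, and $[F]_\Pi\geq\|F\|_1$. If $\Pi\subseteq C\Pi'$, then $[F]_\Pi\lesssim[F]_{\Pi'}$, with a constant that depends on $C$. To see this, average the integrand over $z+\Pi'$, use Jensen's inequality, and cover $(1+C)\Pi'$ by boundedly many translates of $\Pi'$. In particular,
\[
\sum_Q\|h\|_{L^{2q}(Q)}^2\lesssim[|h|^2]_{\sqrt d}\lesssim[|h|^2]_1.
\]
If $h$ has spectrum in a fixed ball, then $|h|^2=|h|^2*\psi$ for a fixed Schwartz function $\psi$, so
\begin{equation}
\label{eq bern}
[|h|^2]_r\leq[\psi]_r\|h\|_2^2\lesssim(1+r)^d\|h\|_2^2.
\end{equation}

Fix $L\geq2$. For $0<\sigma\leq2$ and a unit vector $\omega$, let
\[
\Sigma(\omega,\sigma)=\big\{\xi\colon\big||\xi|-1\big|\leq1/L,\ \big|\xi/|\xi|-\omega\big|\leq\sigma\big\}.
\]
Let $N(\sigma,r)$ be the least constant such that $[|h|^2]_r\leq N(\sigma,r)\|h\|_2^2$ whenever $h$ has spectrum in some $\Sigma(\omega,\sigma)$. Then $1\leq N(\sigma,r)\lesssim(1+r)^d$.

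\begin{proposition}
\label{prop rec}
Let $0<\sigma\leq2$, $\sigma R\geq1$ and $R^2\leq L$. For every $\epsilon>0$,
\begin{align}
\label{eq rec1}
N(\sigma,\sigma R^2)&\leq C_1N(1/R,\sigma R^2),\\
\label{eq rec2}
N(\sigma,R)&\leq C_\epsilon+\epsilon N(1/R,\sigma R^2),
\end{align}
where $C_1$ and $C_\epsilon$ do not depend on $\sigma$, $R$ or $L$.
\end{proposition}

\begin{proof}
For $R<\Gamma$, both follow from \eqref{eq bern}. Let $R\geq\Gamma$ and $r=\sigma R^2$, so that $R\leq r\leq2R^2$. Let $\Theta$ be a maximal $1/R$-separated subset of the sphere. Given $h$ with spectrum in $\Sigma(\omega,\sigma)$, cut $\hat h$ into disjoint pieces to write $h=\sum h_\theta$. Here $h_\theta$ has spectrum in $\Sigma(\theta,1/R)\cap\Sigma(\omega,\sigma)$, and $\sum\|h_\theta\|_2^2=\|h\|_2^2$.

Let $\Pi$ be the ellipsoid with semi-axes $R^2$ along $\omega$ and $r$ in the perpendicular directions. Each frequency $\zeta$ of a window adapted to $\Pi$ satisfies $|\zeta|\leq3/(100R)$, and $|\xi\cdot\zeta|\leq8/(100R^2)$ for $\xi\in\Sigma(\omega,\sigma)$. Thus the non-zero functions $\chi_zh_\theta$ form a family. Apply Proposition \ref{prop dec}, integrate in $z$, and use the rapid decay of $\chi$. This gives
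\begin{equation}
\label{eq loc}
[|h|^2]_\Pi\lesssim\sum_\theta[|h_\theta|^2]_\Pi,
\qquad
[|h|^21_E]_\Pi\lesssim\epsilon\sum_\theta[|h_\theta|^2]_\Pi,
\end{equation}
provided that $E$ is $\nu$-sparse with $\nu=\nu(d,q,\epsilon)$.

Let $F=|h_\theta|^2\neq0$. Since $|\theta-\omega|\leq2\sigma$, the ellipsoid $\Pi$ lies in a bounded dilate of the cylinder $\Pi_\theta$ with axis $\theta$, half-length $R^2$ and radius $r$. On the spectrum of $F$ we have $|\zeta\cdot\theta|\lesssim R^{-2}$, so $F$ is reproduced by a one-dimensional convolution along $\theta$ at scale $R^2$. Hence for $|s|\leq3R^2$,
\[
F(x+s\theta)\lesssim\widetilde F(x):=\int_\R F(x+tR^2\theta)\,\frac{dt}{1+t^2}.
\]
It follows that $\avg_{z+\Pi_\theta}F^q\lesssim\avg_{B(z,2r)}\widetilde F^q$, and so $[F]_\Pi\lesssim[\widetilde F]_r\lesssim[F]_r$. Therefore
\[
\sum_\theta[|h_\theta|^2]_\Pi\lesssim N(1/R,r)\|h\|_2^2.
\]
Since $B(0,r)\subseteq2\Pi$, the first inequality in \eqref{eq loc} gives \eqref{eq rec1}.

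For \eqref{eq rec2}, let $b(x)=\avg_{B(x,2R)}|h|^2$ and $E=\{|h|^2>2^d\nu^{-1}b\}$. On $B(z,R)$ we have $2^db\geq\avg_{B(z,R)}|h|^2$, so $E$ is $\nu$-sparse by Chebyshev's inequality. Also $[b]_R\lesssim\|h\|_2^2$. Thus
\[
[|h|^2]_R\lesssim\nu^{-1}[b]_R+[|h|^21_E]_\Pi\lesssim\big(\nu^{-1}+\epsilon N(1/R,r)\big)\|h\|_2^2.
\]
Renaming $\epsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm shell}]
Call $(\sigma,r)$ \emph{allowed} if $0<\sigma\leq2$, $n:=\sigma r\geq1$ and $r^2n^{\alpha/2}\leq L$. Let $N^*$ be the supremum of $N$ over allowed pairs. It is finite because $r\leq\sqrt L$.

Start from an allowed pair. Inequality \eqref{eq rec1} with $R=\sqrt{r/\sigma}$ keeps $r$ fixed and replaces $n$ by $\sqrt n$, at the cost of a factor $C_1$. Fix an integer $j$ with $2^{-j}(2+\alpha/2)\leq\alpha/2$, and let $n'=n^{2^{-j}}$. Use \eqref{eq rec1} $j$ times, and then \eqref{eq rec2} with $R=r$. We get
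\[
N(\sigma,r)\leq C_1^j\big(C_\epsilon+\epsilon N(1/r,n'r)\big).
\]
The last pair is allowed, since $(n'r)^2(n')^{\alpha/2}\leq r^2n^{\alpha/2}$. Taking $\epsilon=C_1^{-j}/2$ yields $N^*\leq2C_1^jC_\epsilon$, a bound that is independent of $L$.

For $\lambda\leq2$, the theorem follows from \eqref{eq bern}. For $\lambda>2$, take $L=\lambda^{2+\alpha}$. Then $h(\cdot/\lambda)$ has spectrum in $\Sigma(\omega,2)$, and $(2,\lambda)$ is allowed. Rescaling gives $[|h|^2]_1\leq N^*\|h\|_2^2$.
\end{proof}

\section{Isotropic Fourier scattering transform}
\label{sec main}

We now return to the frame $\I=\I_\gamma$.

\begin{proposition}
\label{prop layer}
Let $\gamma>2$. There is $c_0\in(0,1)$, depending only on $d$, $\gamma$ and $\eta$, such that for all $m\geq1$ and $f\in L^2(\R^d)$,
\[
\|U[m]f*f_0\|_2^2\geq c_0\|U[m]f\|_2^2.
\]
\end{proposition}

\begin{proof}
Let $h=f*f_m$ and fix $1<q<d/(d-1)$. By \eqref{eq width}, Theorem \ref{thm shell} applies with $\alpha=(\gamma-2)/2$ for all large $m$. For the finitely many remaining $m$, we use \eqref{eq bern}. Thus $\sum_Q\|h\|_{L^{2q}(Q)}^2\lesssim\|h\|_2^2$, uniformly in $m$.

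Let $\vartheta=(q-1)/(2q-1)$. H\"older's inequality, first on each cube and then in the sum, gives
\[
\|h\|_2^2\leq\Big(\sum_Q\|h\|_{L^1(Q)}^2\Big)^\vartheta\Big(\sum_Q\|h\|_{L^{2q}(Q)}^2\Big)^{1-\vartheta}.
\]
Hence $\sum_Q\|h\|_{L^1(Q)}^2\gtrsim\|h\|_2^2$, and \eqref{eq pos} with $u=|h|$ completes the proof.
\end{proof}

To pass from equivariance to invariance, we use the quadratic pooling of \cite{cl2}, now with the Haar probability measure of $O(d)$. It only averages each output over spheres, and it requires no further filters.

\begin{definition}
The \emph{isotropic Fourier scattering transform} is
\[
\S^\I(f)=\Big\{\Big(\int_{O(d)}|(U[p]f*f_0)_r|^2\,dr\Big)^{1/2}\colon p\in\P^k,\ k\geq0\Big\}.
\]
For integers $M,K\geq1$, the \emph{truncated} transform $\S^\I[M,K]$ keeps the paths $p\in\{1,\dots,M\}^k$ with $0\leq k\leq K$.
\end{definition}

\begin{theorem}
\label{thm main}
Let $d\geq2$, $\gamma>2$ and $\I=\I_\gamma$, and let $c_0$ be as in Proposition \ref{prop layer}. The following hold for all $f,g\in L^2(\R^d)$ and all integers $M,K\geq1$.
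\begin{enumerate}[(a)]
\itemsep+.5em
\item \underline{$O(d)$-invariance}: For every $r\in O(d)$ and every path $p$, we have $U[p](f_r)=(U[p]f)_r$. Moreover, $\S^\I(f_r)=\S^\I(f)$, and likewise for $\S^\I[M,K]$.

\item \underline{Uniform exponential decay}:
\[
W_K(f)\leq(1-c_0)^{K-1}\|f\|_2^2.
\]

\item \underline{Upper and lower bounds}:
\[
c_0\int_{|\xi|\leq\lambda_M}|\hat f(\xi)|^2\,d\xi
\leq\|\S^\I[M,K](f)\|_{L^2\ell^2}^2
\leq\|\S^\I(f)\|_{L^2\ell^2}^2=\|f\|_2^2.
\]

\item \underline{Non-expansiveness}: $\|\S^\I(f)-\S^\I(g)\|_{L^2\ell^2}\leq\|f-g\|_2$.

\item \underline{Translation contraction}: For all $y\in\R^d$,
\[
\|\S^\I(T_yf)-\S^\I(f)\|_{L^2\ell^2}\leq(1+1/c_0)^{1/2}\,|y|\,\|\nabla f_0\|_1\|f\|_2.
\]
\end{enumerate}
Parts (c)--(e) also hold for the transform $\S_\I$ without pooling.
\end{theorem}

\begin{proof}
Pooling preserves the $L^2$ norm of each output. By the reverse triangle inequality in $L^2(O(d))$, it does not increase distances. It therefore suffices to prove (c)--(e) without pooling.
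\begin{enumerate}[(a)]
\item The filters are radial, and the Haar measure is invariant.

\item For $K\geq1$, identity \eqref{eq energy} and Proposition \ref{prop layer} give $W_K(f)-W_{K+1}(f)\geq c_0W_K(f)$. Also $W_1(f)\leq\|f\|_2^2$.

\item The equality follows by summing \eqref{eq energy} and using (b). The paths of length at most one contribute at least $c_0\sum_{m=0}^M\|f*f_m\|_2^2$, and $\sum_{m=0}^M|\hat{f_m}(\xi)|^2=1$ for $|\xi|\leq\lambda_M$.

\item This is \eqref{eq lip}.

\item The output along $p$ changes by $U[p]f*(T_yf_0-f_0)$, whose norm is at most $|y|\|\nabla f_0\|_1\|U[p]f\|_2$. By (b), $\sum_{K\geq0}W_K(f)\leq(1+1/c_0)\|f\|_2^2$.\qedhere
\end{enumerate}
\end{proof}

\section{Slow decay for thick shells}
\label{sec slow}

A shell of radius $\lambda$ and width much larger than $1/\lambda$ contains long tangent segments. Placing Fej\'er kernels on such segments produces a signal that is concentrated near a sparse set of lines. We arrange that its modulus splits into signals of the same kind, layer after layer.

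\begin{theorem}
\label{thm slow}
Let $d\geq2$, and let $\F$ be a Parseval frame with $\hat{f_p}(\xi)=\eta_p(|\xi|)$ for $p\in\P$. Assume the following.
\begin{enumerate}[(i)]
\item For each $b>0$, $\sum_p|\eta_p(s)-\eta_p(t)|^2\to0$ as $s\to\infty$, uniformly for $|s^2-t^2|\leq b$.
\item For each $b>1$, if $s$ is large enough and $t\geq bs$, then $\eta_p(s)\eta_p(t)=0$ for all $p$.
\end{enumerate}
Then $\sup_{\|f\|_2=1}W_K(f)=1$ for every $K$. For any positive sequence $\epsilon_K\to0$, the functions $f$ with $\sup_KW_K(f)/\epsilon_K=\infty$ form a dense $G_\delta$ subset of $L^2(\R^d)$. These conclusions hold in particular for $\I_\gamma$ when $0<\gamma<2$.
\end{theorem}

\begin{proof}
For $\I_\gamma$ with $0<\gamma<2$, condition (i) holds because $|\Phi(s)-\Phi(t)|\lesssim bs^{\gamma-2}$ for large $s$, and the sum has at most four non-zero terms. Condition (ii) holds because $\Phi(bs)-\Phi(s)\to\infty$.

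We first work with uniformly almost periodic functions and the mean square norm $\|u\|_*^2=\lim_{R\to\infty}\avg_{B(0,R)}|u|^2$. This class is preserved by each $U[p]$. Let
\[
w_i(u)=\Big(\sum_{p\in\P^i}\|U[p]u\|_*^2\Big)^{1/2}.
\]
By Parseval's identity, $w_i$ is $1$-Lipschitz, as in \eqref{eq lip}. Fix $K\geq1$ and $0<\delta<1/(10K)$.

\begin{enumerate}
\itemsep+.5em
\item \emph{Construction.}
Choose a partial Fourier sum $\sum_{l=0}^{l_0}g_l\cos(4\pi ly)$ that is uniformly within $\delta$ of $|\cos2\pi y|$. Here $g_0=2/\pi$. Let $n_0=1$. For $0\leq k\leq K$, choose a Fej\'er kernel $P_k\geq0$ on $\R/\Z$, of mean one and degree $J_k$, with $\|P_k\|_2^2\geq4n_k/\delta^2$. Put $n_{k+1}=(2J_k+1)n_k$. Let $M=\max(2l_0,J_0,\dots,J_K)$.

Next we choose large numbers $\Lambda_0,\dots,\Lambda_K$, in this order. They determine sets $\D_k$ of $n_k$ pairwise non-parallel vectors in the plane $\R^2\times\{0\}$, with weights $c_v>0$. Let $\D_0=\{e_1\}$, with weight one. For $v\in\D_k$, let $\omega_v$ be a unit normal to $v$ in this plane. Then $\D_{k+1}$ consists of the vectors $\Lambda_k\omega_v+jv$ with $v\in\D_k$ and $|j|\leq J_k$, and their weights are $c_v\hat{P_k}(j)$. They are pairwise non-parallel if $\Lambda_k$ is large.

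For integers $1\leq m,n\leq M^K$, define the \emph{wave}
\[
V_k^{m,n}(x)=\sum_{v\in\D_k}c_v\cos(2\pi m\Lambda_k\omega_v\cdot x)\,P_k(nv\cdot x),
\]
and call $s=m\Lambda_k$ its \emph{radius}. Its frequencies are $\xi=\pm s\omega_v+jnv$. For these, $|\xi|^2-s^2=j^2n^2|v|^2$ does not depend on $\Lambda_k$. If $\Lambda_{k+1}\geq2M^K\Lambda_k$, then waves with different $(k,m)$ have radii in ratio at least $1+M^{-K}$. By (i) and (ii), we can therefore arrange the following.
\begin{itemize}
\item The listed frequencies of each wave are distinct.
\item If $\xi$ is a frequency of a wave of radius $s$, then $\sum_{p\in\P}|\eta_p(|\xi|)-\eta_p(s)|^2\leq\delta^2$ and $\sum_{p\in\P}|\eta_p(s)|^2=1$.
\item Waves with radii $s\neq s'$ have no common frequency, and $\eta_p(s)\eta_p(s')=0$ for all $p$.
\end{itemize}

\item \emph{The modulus of a wave.}
Let $V=V_k^{m,n}$ with $k\geq1$ and $m,n\leq M^{K-1}$. Put $C_V=\sum_{v\in\D_k}c_v$. Since $\|V\|_*^2=\frac12\|P_k\|_2^2\sum c_v^2$, Cauchy--Schwarz gives $C_V\leq\delta\|V\|_*$.

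Let $V^+$ be the sum of the moduli of the terms of $V$. These terms are orthogonal. For $v\neq v'$, the mean of $P_k(nv\cdot x)P_k(nv'\cdot x)$ is one, because $v$ and $v'$ are not parallel. As $0\leq|V|\leq V^+$,
\[
\big\|V^+-|V|\big\|_*^2\leq\|V^+\|_*^2-\|V\|_*^2\leq C_V^2.
\]
By the definition of $\D_k$,
\[
\sum_{v\in\D_k}c_vP_k(nv\cdot x)=C_V+2\sum_{j=1}^{J_k}\hat{P_k}(j)V_{k-1}^{jn,jn}(x),
\]
and this function has norm at most $2\|V\|_*$. Replace $|\cos|$ in $V^+$ by its partial Fourier sum, and drop the constant $g_0C_V$. We obtain
\begin{equation}
\label{eq mod}
\big\||V|-u\big\|_*\leq4\delta\|V\|_*,\qquad
u=\sum_{l=1}^{l_0}g_lV_k^{2lm,n}+2g_0\sum_{j=1}^{J_k}\hat{P_k}(j)V_{k-1}^{jn,jn}.
\end{equation}

\item \emph{Induction on the depth.}
We claim that
\[
w_i(|V_k^{m,n}|)\geq(1-10i\delta)\|V_k^{m,n}\|_*
\quad\text{for }0\leq i\leq k\leq K\text{ and }m,n\leq M^{K-i}.
\]
This is clear for $i=0$. For $i\geq1$, write the function in \eqref{eq mod} as $u=\sum_su_s$, where $u_s$ is a multiple of a wave of radius $s$ and the radii are distinct. By Parseval's identity,
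\[
\sum_p\Big\|u*f_p-\sum_s\eta_p(s)u_s\Big\|_*^2\leq\delta^2\|u\|_*^2.
\]
For each $p$, the inner sum has at most one non-zero term. Since $w_i(u)^2=\sum_pw_{i-1}(|u*f_p|)^2$, the induction hypothesis gives
\[
w_i(u)\geq\Big(\sum_sw_{i-1}(|u_s|)^2\Big)^{1/2}-\delta\|u\|_*\geq\big(1-(10i-9)\delta\big)\|u\|_*.
\]
Together with \eqref{eq mod}, this proves the claim.

\item \emph{Passage to $L^2$.}
Let $\varphi\in C_c^\infty$ be non-negative with $\|\varphi\|_2=1$, and let $\varphi_R=R^{-d/2}\varphi(\cdot/R)$. For almost periodic $u$, we have $\|\varphi_Ru\|_2\to\|u\|_*$ as $R\to\infty$, and
\[
\|(\varphi_Ru)*f_p-\varphi_R(u*f_p)\|_2\leq\|u\|_\infty\int|f_p(y)|\,\|T_y\varphi_R-\varphi_R\|_2\,dy\to0.
\]
By iteration, $\|U[p](\varphi_Ru)\|_2\to\|U[p]u\|_*$ for each path $p$. Fatou's lemma gives $\liminf_RW_K(\varphi_Ru)\geq w_K(u)^2$. Take $u=|V_K^{1,1}|$. Since $\delta$ is arbitrary, $\sup_{\|f\|_2=1}W_K(f)=1$.

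\item \emph{Generic signals.}
For each integer $n$, the set of $f$ with $W_K(f)\leq n\epsilon_K$ for all $K$ is closed. Suppose that it contains the closed ball with center $f$ and radius $\varrho>0$. By translation invariance, $W_K(g+T_yf)\leq n\epsilon_K$ whenever $\|g\|_2=\varrho$. We have the pointwise bound
\[
|U[p](g+T_yf)-U[p]g|\leq T_y\big(|f|*|f_{p_1}|*\dots*|f_{p_K}|\big).
\]
Thus $U[p](g+T_yf)$ tends weakly to $U[p]g$ as $|y|\to\infty$, and $W_K(g)\leq n\epsilon_K$. Taking the supremum over $g$ gives $\varrho^2\leq n\epsilon_K$ for all $K$, which is false. Baire's theorem finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Relationship with earlier work}
\label{sec rel}

Our results touch three lines of research, which we review in turn.

\begin{enumerate}
\item
Energy conservation for wavelet scattering was proved by Mallat \cite{mallat} under an admissibility condition. Decay rates for regular inputs were obtained in \cite{wald,wgb}. Exponential decay uniformly over $L^2$ was proved by Czaja and Li \cite{cl1} for uniform covering frames, and by F\"uhr and Getter \cite{fuhr} for filters with uniform frequency concentration. Both results require the filters to be localized in frequency at a fixed scale.

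F\"uhr and Getter also proved that decay is generically arbitrarily slow for wavelets, and the conclusion of Theorem \ref{thm slow} is modeled on theirs. Getter \cite{getter} proved energy conservation for all Parseval frames, so the equality in Theorem \ref{thm main}(c) is known. He also used the moduli of cosines and Dirichlet kernels to design a one-dimensional frame with subexponential decay.

\item
Rotation invariance has been built into wavelet scattering by integrating over the rotation group \cite{mallat,chua}, and by taking Euclidean norms over spherical harmonics \cite{eick}. These constructions use a continuum of filters or a vector-valued modulus, so Proposition \ref{prop radial} does not restrict them. The transform of \cite{cl2} keeps the scalar architecture and treats a finite group. Given exponential decay, the other parts of Theorem \ref{thm main} follow the arguments of \cite{cl1,cl2}.

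\item
The idea that curvature of the spectrum prevents concentration goes back at least to Zygmund's $L^4$ bound for eigenfunctions on the two-dimensional torus \cite{zyg}. Decoupling with a loss $R^\epsilon$ is due to Bourgain \cite{bourgain} in our range of exponents, and to Bourgain and Demeter \cite{bd} in the full range. Lossless versions are the subject of \cite{lossless,parabola}. With a loss $\lambda^\epsilon$, estimates like Theorem \ref{thm shell} follow from the weighted inequalities of Carbery, Iliopoulou and Wang \cite{ciw}. Lossless decoupling gives \eqref{eq rec1}, but iterating that inequality alone loses a power of $\log\lambda$. Proposition \ref{prop dec}(b) is what removes this loss.

The division into broad and narrow contributions comes from Bourgain and Guth \cite{bg}. Heat flow proofs of multilinear estimates come from \cite{bct,tao}. The principle that transversal vector fields with controlled divergence cannot concentrate appears in the work of De Philippis and Rindler \cite{dpr} and Serre \cite{serre}. We regard Proposition \ref{prop heat} as a variant of these results.
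\end{enumerate}

Exact isotropy has a cost. The filter of $\I_\gamma$ at frequency $\lambda$ extends over a distance of about $\lambda^{\gamma-1}$. By Theorem \ref{thm slow}, uniform decay within this family requires that distance to grow at least linearly in $\lambda$. Exactly linear growth is the case $\gamma=2$, where the planar annuli have equal area. Our iteration uses $\alpha>0$ in an essential way, and this case remains open.

\end{document}
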